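\documentclass[smallextended]{svjour3}
\smartqed
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb}
\usepackage[ruled]{algorithm2e}

\newcommand{\Left}{\mathtt{Left}}
\newcommand{\Right}{\mathtt{Right}}
\newcommand{\Factor}{\mathtt{Factor}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{On Sums and Products of Distinct Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{Fanning Out Is Within a Constant Factor of Every Monotone Circuit}
\institute{}
\maketitle

\begin{abstract}
A matrix chain can be evaluated within a factor of two of its best parenthesisation by fanning out from a smallest dimension.
We extend this principle from chains to all expressions built by sums and products from distinct dense matrices, and we compare it with arithmetic circuits instead of parenthesisations.
Our algorithm plans the evaluation of an expression with $n$ operands in $O(n)$ operations on the dimensions, and its code has size $O(n)$ when the dimensions are symbolic.
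We prove that (a) it performs fewer than $16$ times as many multiplications as any monotone circuit, a class that covers associativity, distributivity, blocking and the reuse of intermediate results, and (b) over an infinite field, if each of its matrix products is computed by a smallest circuit, then it is within a factor $O(\min\{n,\Delta K^{\varepsilon}\})$ of every division-free arithmetic circuit.
Here $\varepsilon>0$ is any constant, $K$ is the largest dimension, and $\Delta$ is the largest number of operands that share an index.
For a chain of any length, some essential parenthesisation with such products is therefore within a factor $O(K^{\varepsilon})$ of every division-free algorithm.
\end{abstract}

\section{Introduction}\label{sec:intro}

We study the following matrix expression problem (MEP), of which the matrix chain problem is the case without additions.

\begin{problem}[MEP]\label{prob:mep}
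Let $E$ be an expression formed from $n\ge 2$ matrices, its \emph{operands}, by binary sums and products of conforming sizes, with at least one product.
The operands are \emph{distinct and dense}: every entry of every operand is a separate indeterminate, and each operand occurs once.
Given $E$ and the dimensions, find a sequence of scalar operations of minimum cost that computes all entries of $E$. \qed
\end{problem}

Transposes may also be allowed, since they can be moved onto the operands.
Throughout, \emph{expression} means an expression of this kind.

For a chain $M_1M_2\cdots M_n$, one can start at any of the $n+1$ dimensions and multiply outwards in both directions.
\citet{lopez2023} proved that these parenthesisations are exactly the \emph{essential} ones, whose removal can make the cost arbitrarily worse.
Together they come within a factor of two of the best parenthesisation on every instance.
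A compiler can thus emit a small amount of code before the dimensions are known and still guarantee its cost.
\citet{lopez2025} carried this programme over to chains with inverses and structured operands, and described compilation for more general symbolic expressions as unsolved.

Sums are the first obstacle, and the obvious ways to handle them fail.
Evaluating $u^T(AB+C)v$ as written takes cubic time, although quadratic time suffices.
Expanding $(A_1B_1+C_1D_1)\cdots(A_mB_m+C_mD_m)$ creates $2^m$ chains.
No short list of fixed evaluation orders works either (Example~\ref{ex:list}).
There is also the question of what to compare with.
Even for a chain, an algorithm need not follow any parenthesisation: it may treat different entries differently, share work between products, or exploit cancellation.

We address both matters with one algorithm, which fans out from the narrow parts of the expression.
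It uses $O(n)$ additions and comparisons of dimensions to choose its matrix products, and we prove two guarantees for it.
\begin{itemize}
\item With classical matrix products, it uses fewer than $16$ times as many multiplications as any monotone circuit for $E$ (Theorem~\ref{thm:monotone}). The constant depends neither on the expression nor on the dimensions.
\item Over an infinite field, with each matrix product computed by a smallest circuit, it is within a factor $O(\min\{n,\Delta K^\varepsilon\})$ of every division-free circuit for $E$, for any fixed $\varepsilon>0$ (Theorem~\ref{thm:general}). Here $K$ is the largest dimension and $\Delta$ is the largest number of operands that share an index.
\end{itemize}
The second guarantee is unconditional and does not depend on the value of the matrix multiplication exponent.
When $\Delta$ is bounded, it shows that a general algorithm gains at most a factor $O(K^\varepsilon)$ beyond speeding up the individual products, however long the expression is.

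\section{Related Work}\label{sec:related}

We first recall the results on chains.
\citet{godbole1973} found an optimal parenthesisation in cubic time, and \citet{hu1982,hu1984} in $O(n\log n)$ time.
\citet{chandra1975} proved the factor of two for fanning out from a smallest dimension.
Smaller factors in linear time were obtained by \citet{chin1978} and \citet{lopez2023}.
All these guarantees are relative to the best parenthesisation.
Chandra's proof charges each term to a multiplication that involves the same operand, and Section~\ref{sec:monotone} develops that idea.
For expressions with sums, compilers such as Linnea \citep{barthels2021} search through rewritings.
We know of no earlier constant-factor guarantee for Problem~\ref{prob:mep}.

The MEP is also the problem of accumulating a Jacobian on a series-parallel graph whose edges carry dense blocks.
Forward mode, reverse mode and preaccumulation at narrow interfaces are standard tools of algorithmic differentiation \citep{griewank2008}, and our algorithm is assembled from them.
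What we add is a rule for combining them and the proof that the rule is nearly optimal.
On general graphs, \citet{naumann2008} proved optimal accumulation NP-complete when the local derivatives may be related.
\citet{bentert2025} proved optimal vertex elimination NP-complete without such relations.
\citet{crane2026} analysed elimination outwards from a separator, with approximation ratios that grow with the size of the separator.

As for lower bounds, \citet{jerrum1982} determined the number of multiplications that a monotone circuit needs for a product of square matrices.
They bound the number of monomials whose derivation can use a given gate.
We follow this method, but use a different probability distribution for each part of the expression.
For general circuits, \citet[Proposition~36]{wang2026} study the exponent of a fixed cycle of rectangular matrices, and isolate one product by specialising the other matrices to identities.
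The factor $O(n)$ in Theorem~\ref{thm:general} comes from a specialisation of that kind.
To obtain a factor that does not grow with $n$, we isolate many products simultaneously and use the direct-sum argument of \citet{schonhage1981}; see \citet{lotti1983} for rectangular products.

\section{Preliminaries}\label{sec:prelim}

This section fixes the models of computation and introduces two parameters of a subexpression.

A \emph{circuit} over a field has indeterminates and constants as inputs, and binary gates $+$, $-$ and $\times$.
Its size is its number of gates.
It is \emph{monotone} if it is over $\mathbb R$ and has neither subtractions nor negative constants.
Let $S(E)$ be the smallest size of a circuit for the entries of $E$.
Let $N$ be the total number of entries of the operands and the result.
Every input entry feeds a gate, and the entries of the result are computed at different gates, so
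\begin{equation}\label{eq:N}
N\le 3S(E).
\end{equation}

The \emph{graph} of $E$ has a vertex for each index and a directed edge for each operand.
An operand is an edge from its row index to its column index, and these are its two \emph{terminals}.
In a sum $Y+Z$, the corresponding terminals of $Y$ and $Z$ are identified.
In a product $YZ$, the second terminal of $Y$ is identified with the first terminal of $Z$ and is called the \emph{middle vertex}.
The terminals of a subexpression $X$ are denoted by $s_X,t_X$, and those of $E$ by $s,t$.
The other vertices of $X$ are \emph{interior}, and every edge at such a vertex belongs to $X$.
Two subexpressions are either nested or edge-disjoint.
Vertex $v$ has a dimension $k_v\ge1$.
We write $K$ for the largest dimension and $\Delta\le n$ for the largest degree.
A chain has $\Delta=2$.

Operands with the same two terminals are summands of one sum, once nested sums are flattened.
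We add them up first and regard the result as one operand.
An operand from $s$ to $t$ is set aside and added at the end.
This takes at most $N$ additions and no multiplication.
Setting operands to zero turns a circuit for the original expression into one for the reduced expression, so lower bounds for the latter hold for the former.
\emph{From now on, the graph has no parallel edges and no edge from $s$ to $t$.}

The \emph{blow-up} of the graph has $k_v$ \emph{nodes} over each vertex $v$, and an \emph{arc} for each entry of each operand.
We identify a set of arcs with the product of the corresponding indeterminates.
Entry $(i,j)$ of $E$ is then the sum of all paths from the $i$th node over $s$ to the $j$th node over $t$.
We call these \emph{full paths}.
A full path has at least two arcs and visits at most one node over each vertex.
The \emph{closed blow-up} also has the arcs of an extra $k_t\times k_s$ operand $\Lambda$ from $t$ to $s$.

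\begin{definition}[Width and context width]\label{def:width}
The \emph{width} of an operand is $\infty$, and
\[
w(Y+Z)=w(Y)+w(Z),\qquad w(YZ)=\min\{w(Y),k_m,w(Z)\},
\]
where $m$ is the middle vertex.
The \emph{context width} is given by $c(E)=\min\{k_s,k_t\}$ and the following rules.
If $X=Y+Z$, then $c(Y)=c(Z)=c(X)$.
If $X=YZ$, then
\[
c(Y)=\min\{c(X),k_m,w(Z)\},\qquad c(Z)=\min\{c(X),k_m,w(Y)\}.
\]
\end{definition}

By induction, $w(X)=\infty$ exactly when an edge of $X$ joins its terminals, and both terminals of $X$ have dimension at least $c(X)$.
Informally, $w(X)$ counts disjoint ways to cross $X$, and $c(X)$ counts disjoint ways to get back.
We need the following form of this statement.

\begin{lemma}\label{lem:paths}
Let $X$ be a subexpression and $y$ a non-negative integer.
\begin{enumerate}
\item[(a)] If $y\le w(X)$, then any $y$ pairs of nodes over $s_X$ and $t_X$, with repetitions allowed, can be joined in $X$ by paths with disjoint interiors.
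\item[(b)] If $y\le c(X)$, then the closed blow-up contains $y$ node-disjoint \emph{return paths} from nodes over $t_X$ to nodes over $s_X$. Each uses one arc of $\Lambda$ and no arc of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), use induction from the operands.
In an operand, take single arcs.
In a sum, distribute the pairs between the summands according to their widths.
In a product, pass through $y$ different nodes over the middle vertex.

For (b), use induction from the root.
For $E$, take $y$ disjoint arcs of $\Lambda$.
A summand inherits the paths of its sum.
For a factor, extend the paths of the product across the other factor to $y$ different nodes over the middle vertex, using (a). \qed
\end{proof}

We also use the following theorem of \citet{baur1983}.

\begin{lemma}\label{lem:bs}
If a polynomial has a circuit of size $\sigma$, then all its first partial derivatives are computed together by a circuit of size $O(\sigma)$.
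\end{lemma}

\section{Three routines replace the list of parenthesisations}\label{sec:algorithm}

For a chain, it is enough to store $n+1$ evaluation orders and choose one at run time.
The next example shows why expressions call for a different form of code.

\begin{example}\label{ex:list}
Let $E=\sum_{i=1}^m A_iB_iC_i$ with $k_s=k_t=K$, and let each $B_i$ have size $K\times1$ or $1\times K$.
All $2^m$ instances can be evaluated with $2mK^2$ multiplications.
Consider a fixed sequence of sums and classical products of whole matrices that is valid for all dimensions.
It must create the term $A_iB_iC_i$ either from $A_i$ and $B_iC_i$, or from $A_iB_i$ and $C_i$.
For one of the two sizes of $B_i$, that product costs $K^3$.
The sequence is therefore cheaper than $K^3$ on at most one of the instances.
Letting $K\to\infty$ shows that a list with bounded penalty needs $2^{n/3}$ members.
\end{example}

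Algorithm~\ref{alg:fan} instead attaches three routines to each subexpression $X$.
Two of them apply $X$ to a block of $x$ vectors without forming $X$.
The third writes $X$ as a product $LR$ with inner dimension $w(X)$, by fanning out from a narrowest cut.
The algorithm switches to the third routine when doing so at least halves the number of vectors.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\SetKwProg{Fn}{Function}{}{}
\caption{$\mathtt{FanOut}(E)$}\label{alg:fan}
\KwIn{An expression $E$, its dimensions and its operands.}
\KwOut{The value of $E$.}
Compute $w(X)$ for every subexpression $X$\;
\leIf{$k_s\le k_t$}{\Return $\Left(I_{k_s},E)$}{\Return $\Right(E,I_{k_t})$}
\BlankLine
\Fn{$\Left(F,X)$}{
  \tcp{Returns $FX$; $F$ has $x$ rows}
  \If{$w(X)\le x/2$}{$(L,R)\gets\Factor(X)$; \Return $(F\cdot L)\cdot R$\;}
  \lIf{$X$ is an operand}{\Return $F\cdot X$}
  \lIf{$X=Y+Z$}{\Return $\Left(F,Y)+\Left(F,Z)$}
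  \lIf{$X=YZ$}{\Return $\Left(\Left(F,Y),Z)$}
}
\Fn{$\Right(X,F)$}{
  \tcp{Returns $XF$; $F$ has $x$ columns}
  The mirror image of $\Left$\;
}
\Fn{$\Factor(X)$}{
  \tcp{Returns $(L,R)$ with $X=LR$ and inner dimension $w(X)<\infty$}
  \uIf{$X=Y+Z$}{
    $(L_1,R_1)\gets\Factor(Y)$; $(L_2,R_2)\gets\Factor(Z)$\;
    \Return $\left([\,L_1\ L_2\,],\left[\begin{smallmatrix}R_1\\R_2\end{smallmatrix}\right]\right)$\;
  }
  \Else{
    Write $X=YZ$, with middle vertex $m$\;
    \lIf{$w(X)=k_m$}{\Return $(\Right(Y,I_{k_m}),\Left(I_{k_m},Z))$}
    \If{$w(X)=w(Y)$}{$(L,R)\gets\Factor(Y)$; \Return $(L,\Left(R,Z))$\;}
    $(L,R)\gets\Factor(Z)$; \Return $(\Right(Y,L),R)$\;
  }
}
\end{algorithm}

Correctness follows by induction from the comments in the algorithm.
Each subexpression receives at most one call of $\Left$ or $\Right$, and at most one call of $\Factor$.
Hence all decisions take $O(n)$ additions and comparisons of dimensions.
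For a fixed $E$ with symbolic dimensions, the routines form a program of size $O(n)$.

As an illustration, take $U(A+B_1B_2B_3)$, where $U$ is $r\times K$ with $2\le r\le K$, the matrices $A$ and $B_1$ are $K\times K$, $B_2$ is a column and $B_3$ is a row.
Apart from products with identities, the algorithm computes $UA+(U(B_1B_2))B_3$.

We call the matrix products executed by the algorithm its \emph{kernels}.
To simplify the accounting, products with an identity are included.
If $\Left$ or $\Right$ is called on $X$ with $x$ vectors, then $x(X):=x$ is the \emph{load} of $X$, and $X$ is \emph{thin} if $w(X)\le x/2$.
Kernels occur only at operands and at thin subexpressions, which we call \emph{sites}.
With classical products, the number of multiplications at a site with terminals $u,v$ is
\begin{equation}\label{eq:cost}
T(X)=\begin{cases}
x(X)\,k_uk_v & \text{if $X$ is an operand},\\
x(X)\,w(X)\,(k_u+k_v) & \text{if $X$ is thin}.
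\end{cases}
\end{equation}
Let $T$ be the sum of $T(X)$ over all sites.

Each matrix addition in $\Left$ or $\Right$ combines two results of kernels or of earlier additions, and no result is added twice.
Therefore,
\begin{equation}\label{eq:adds}
\text{cost of these additions}\ \le\ \text{total size of the results of all kernels}.
\end{equation}
In particular, the classical version uses at most $T+N$ additions in all.

The following lemma contains everything else that we need to know about the algorithm.
A site never handles many more vectors than its context admits, and the loads of nested sites decrease geometrically.

\begin{lemma}\label{lem:load}
\begin{enumerate}
\item[(a)] Every site $X$ satisfies $x(X)\le 2c(X)$.
\item[(b)] If a site $X'$ is properly contained in a site $X$, then $X$ is thin and $x(X')\le w(X)\le x(X)/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We show by induction along the recursion that $c(X)\ge x/2$ in calls of $\Left$ and $\Right$, and that $c(X)\ge w(X)$ in calls of $\Factor$.
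The first call has $x=c(E)$.

Consider a call of $\Left$ or $\Right$.
If $X$ is thin, then $w(X)\le x/2\le c(X)$.
Otherwise, a sum passes on both its load and its context width.
A product $YZ$ that is not thin has $w(Y),k_m,w(Z)>x/2$, so $c(Y),c(Z)\ge x/2$.

Consider a call of $\Factor$.
Each summand of a sum has the same context width as the sum and a smaller width.
Both factors of a product have context width at least $\min\{c(X),w(X)\}=w(X)$.
Each of them either receives load $w(X)$, or has width $w(X)$ and is factored.
This proves (a).

Define the level of a call as $x$ for $\Left$ and $\Right$, and as $w(X)$ for $\Factor$.
The cases above show that the level never increases along the recursion.
At a thin site it drops from $x(X)$ to $w(X)$, which proves (b). \qed
\end{proof}

\section{No monotone circuit is much cheaper}\label{sec:monotone}

Fix a monotone circuit for $E$ with $\mu$ multiplication gates.
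The goal of this section is to prove that $T<16\mu$.
Each site will spread its cost over the gates according to a random full path, and we will bound the amount that any gate receives.

For every full path $P$, fix a \emph{derivation} as follows.
Start with the monomial $P$ at the output gate that contains it.
At an addition, continue with one input that contains the current monomial.
At a multiplication, split the monomial into a monomial of each input, and continue with both.
Every monomial in the derivation is a subset of $P$.
Its \emph{ends} are the first and last nodes of its maximal subpaths.

The first lemma says that a gate determines these nodes.
Inputs of the circuit count as gates here.

\begin{lemma}\label{lem:ends}
All monomials with which a gate $h$ occurs in the derivations have the same set of ends, denoted by $\partial h$.
\end{lemma}
\begin{proof}
Assign to an arc from $a$ to $b$ the formal difference $b-a$, and extend this additively to a map $\delta$ on monomials.
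The ends of a subset $q$ of a path are the nodes with a non-zero coefficient in $\delta(q)$.
Suppose that $h$ occurs with $q$ in the derivation of $P=qr$, and let $q'$ be any monomial of $h$.
Nothing cancels in a monotone circuit, so $q'r$ is a monomial of the same output as $P$.
It is thus a path with the same first and last node as $P$.
Hence $\delta(q'r)=\delta(qr)$, and so $\delta(q')=\delta(q)$. \qed
\end{proof}

A \emph{slot} is a multiplication gate together with a choice of one of its two inputs.
There are $2\mu$ slots.
For each site, fix a terminal of larger dimension and call it the \emph{pivot}.

Let $X$ be a site and $P$ a full path that uses an arc of $X$.
Let $Q$ be the subpath of $P$ in $X$, and let $e$ be the arc of $Q$ at the pivot.
If $X$ is an operand, only the monomial $e=Q$ is called \emph{short}.
If $X$ is thin, the short monomials are the proper subsets of $Q$.
In that case $Q$ has at least two arcs, because $w(X)<\infty$.
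In both cases, $e$ is short and $P$ is not.

Follow the derivation of $P$ from $e$ towards the output, up to the first monomial that is not short.
It is formed at a multiplication as $qq'$, where $q$ is short and contains $e$, and $q'$ is non-empty.
Let $h$ and $h'$ be the inputs that supply $q$ and $q'$.
We say that $X$ \emph{charges} $P$ to the slot $o$ given by this gate and its input $h$.
By Lemma~\ref{lem:ends}, the set
\[
\Sigma(o):=\partial h\cup\partial h'
\]
depends only on $o$.
Every path charged to $o$, by any site, visits all of $\Sigma(o)$.

The next lemma finds three useful nodes in $\Sigma(o)$ and shows that unrelated sites do not compete for a slot.

\begin{lemma}\label{lem:charge}
Suppose that a site $X$ charges some path to the slot $o$, with chosen input $h$.
\begin{enumerate}
\item[(a)] If $X$ is an operand, then $\partial h$ consists of one node over each terminal of $X$, and $\Sigma(o)$ contains a third node.
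\item[(b)] If $X$ is thin, then $\partial h$ contains a node over the pivot and a node over an interior vertex of $X$. Moreover, $\Sigma(o)$ contains two nodes that are not over interior vertices of $X$.
\item[(c)] The sites that charge paths to $o$ are totally ordered by inclusion.
\end{enumerate}
\end{lemma}
\begin{proof}
If $q'$ has an arc outside $Q$, then the maximal subpath of $q'$ containing that arc starts before $Q$ or finishes after $Q$.
So $q'$ has an end that is not on $Q$.
This always happens when $X$ is an operand, which gives (a).

For (b), consider the maximal subpath of $q$ that contains $e$.
One of its ends is over the pivot.
The other is an interior node of $Q$, since $q$ is a proper subset of $Q$.
The node over the pivot is the first of the two non-interior nodes.
If $q'$ has an arc outside $Q$, then the end found above is the second.
Otherwise $qq'=Q$, and the node of $Q$ over the other terminal is an end of $q$ or of $q'$.

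For (c), suppose that two edge-disjoint sites $X$ and $X'$ charge paths to $o$.
All nodes of $\partial h$ are over vertices common to $X$ and $X'$.
Such vertices are interior to neither site, so by (b) neither site is thin.
By (a), the two operands are then parallel edges, which we have excluded. \qed
\end{proof}

We now define the random paths.
A \emph{random crossing} of a subexpression $X$ is a path from $s_X$ to $t_X$ in the graph, chosen as follows.
If $w(X)=\infty$, take the edge that joins the terminals.
If $X=Y+Z$ has finite width, cross $Y$ with probability $w(Y)/w(X)$, and otherwise cross $Z$.
If $X=YZ$, cross both factors independently.

A \emph{random route} through $X$ consists of a random crossing of $X$ and, for every product that contains $X$ in one factor, an independent random crossing of the other factor.
These pieces form a path from $s$ to $t$.
Choosing a uniform node over each of its vertices, independently, gives a random full path.
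We denote its distribution by $\Pr_X$.

No node is likely to be visited, unless the widths force it.

\begin{lemma}\label{lem:route}
\begin{enumerate}
\item[(a)] A random crossing of $X$ visits an interior vertex $v$ with probability at most $k_v/w(X)$.
\item[(b)] Let $X\subseteq X_0$, and let $z$ be a vertex that is not interior to $X_0$. A random route through $X$ visits $z$ with probability at most $k_z/c(X_0)$, independently of the crossing of $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove (a) by induction.
If $w(X)=\infty$, no interior vertex is visited.
If $X=Y+Z$ and $v$ is interior to $Y$, the probability is at most $(w(Y)/w(X))\cdot k_v/w(Y)$.
If $X=YZ$, then $k_m$, $w(Y)$ and $w(Z)$ are all at least $w(X)$, which covers the middle vertex and the interiors of both factors.

In (b), only two kinds of vertex can be visited.
The first kind consists of $s$, $t$ and the middle vertices of the products that contain $X_0$ in a factor.
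These are always visited and have dimension at least $c(X_0)$.
The second kind consists of the interior vertices of the other factors of those products.
These factors have width at least $c(X_0)$ and are crossed independently of $X$, so (a) applies. \qed
\end{proof}

The proof of the first guarantee compares every site that charges a slot with the outermost such site.
The inner sites have small loads, but they must still hit a node in the wide context of the outermost one.
Their contributions therefore form a geometric series.

\begin{theorem}\label{thm:monotone}
Let $E$ be an expression of sums and products of distinct dense matrices, with arbitrary dimensions.
If a monotone circuit evaluates $E$ with $\mu$ multiplications, then Algorithm~\ref{alg:fan} with classical kernels uses $T<16\mu$ multiplications.
\end{theorem}
\begin{proof}
For an operand $X$ with terminals $u,v$, put $D(X)=k_uk_v$.
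For a thin site $X$ with pivot $p$, put $D(X)=k_p\,w(X)$.
By \eqref{eq:cost}, we have $T(X)\le 2x(X)D(X)$.
Let $\Pr_X[o]$ be the probability that $X$ charges its random path to the slot $o$.

\emph{Step 1. Bound the probability of a slot.}
Fix a slot $o$ to which some path is charged.
By Lemma~\ref{lem:charge}(c), there is a largest site $X_0$ that charges a path to $o$.
We claim that every site $X$ that charges a path to $o$ satisfies
\begin{equation}\label{eq:prob}
\Pr\nolimits_X[o]\le\frac{1}{D(X)\,c(X_0)}.
\end{equation}
It suffices to bound the probability of visiting three nodes of $\Sigma(o)$.
Since $\Sigma(o)$ lies on a path, its nodes are over different vertices.

Suppose that $X$ is an operand with terminals $u,v$.
Then $\Sigma(o)$ contains nodes over $u$ and $v$.
It also contains a node over a vertex $z\notin\{u,v\}$ that is not interior to $X_0$.
If $X=X_0$, this is Lemma~\ref{lem:charge}(a).
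Otherwise $X_0$ is thin, and Lemma~\ref{lem:charge}(b) supplies two nodes that are not over interior vertices of $X_0$.
No edge of $X_0$ joins its terminals, so at least one of $u,v$ is interior to $X_0$, and one of the two nodes qualifies.
By Lemma~\ref{lem:route}(b), the three nodes are visited with probability at most $1/(k_uk_v\,c(X_0))$.

Suppose that $X$ is thin, so that $X_0$ is thin as well.
Then $\Sigma(o)$ contains a node over the pivot $p$ of $X$ and a node over an interior vertex $v$ of $X$.
Of the two nodes supplied by Lemma~\ref{lem:charge}(b) for $X_0$, at least one is over a vertex $z\ne p$.
By Lemma~\ref{lem:route}, the three nodes are visited with probability at most
\[
\frac1{k_p}\cdot\frac{k_v/w(X)}{k_v}\cdot\frac{k_z/c(X_0)}{k_z}=\frac1{D(X)\,c(X_0)}.
\]
This proves \eqref{eq:prob}.

\emph{Step 2. Bound the cost received by a slot.}
The sites that charge paths to $o$ are nested.
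By Lemma~\ref{lem:load}, their loads sum to less than $2x(X_0)\le4c(X_0)$.
Summing over these sites gives
\[
\sum_X T(X)\Pr\nolimits_X[o]\le\sum_X\frac{2x(X)}{c(X_0)}<8.
\]

\emph{Step 3. Sum over the slots.}
Every site charges its random path to exactly one slot.
Hence
\[
T=\sum_X T(X)\sum_o\Pr\nolimits_X[o]<8\cdot2\mu. \tag*{\qed}
\]
\end{proof}

Algorithm~\ref{alg:fan} with classical kernels is itself a monotone circuit.
The number $T$, which is computed in $O(n)$ operations, therefore determines the least number of multiplications in a monotone circuit for $E$ to within a factor of $16$.
Counting additions as well only changes the constant: by \eqref{eq:N}, the at most $2T+N$ operations are fewer than $35$ times the size of any monotone circuit.

\section{Fast kernels compete with general circuits}\label{sec:general}

In this section the field is infinite and circuits may use cancellation.
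Let $\phi(p,q,r)$ be the smallest size of a circuit that multiplies a $p\times q$ matrix by a $q\times r$ matrix.
Let $T^*$ be the total number of operations of Algorithm~\ref{alg:fan} when every kernel is computed by such a circuit.
The function $\phi$ is non-decreasing and satisfies $\phi(p,q,r)=\phi(r,q,p)\ge pr$.
Splitting the matrices into blocks gives
\begin{equation}\label{eq:block}
\phi(\tau p,\tau q,\tau r)\le2\tau^3\phi(p,q,r)\qquad\text{for every integer }\tau\ge1.
\end{equation}

We write $\langle p,q,r\rangle$ for the trilinear form $\tr(ABC)$ with matrices of sizes $p\times q$, $q\times r$ and $r\times p$.
The sum of $m$ copies in disjoint variables is $m\odot\langle p,q,r\rangle$.
The \emph{rank} $\rk$ of a trilinear form is the least number of products of three linear forms, one in each set of variables, that sum to it.
The rank of $m\odot\langle p,q,r\rangle$ is invariant under permutations of $p,q,r$, and is at least $m\max\{pq,qr,rp\}$ \citep{burgisser1997}.

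We begin with two lemmas that adapt classical arguments.
The first uses the truncation technique of \citet{strassen1973}.

\begin{lemma}\label{lem:trilinear}
If a circuit with $\mu$ multiplications computes a polynomial in three disjoint sets of variables, then the component of degree one in each set has rank at most $6\mu$.
\end{lemma}
\begin{proof}
For a gate $g$ and $J\subseteq\{1,2,3\}$, let $g_J$ be the component of degree one in the sets indexed by $J$ and degree zero in the others.
If $g=hh'$, then $g_{12}$ is a linear combination of $h_{12}$, $h'_{12}$, $h_1h'_2$ and $h_2h'_1$.
By induction, every component $g_{12}$ lies in the span of $2\mu$ fixed products of two linear forms.
The same holds for the other two pairs.
Next, $g_{123}$ is a linear combination of earlier such components and of products of a bilinear component with a linear form in the remaining set.
It is therefore a sum of the $6\mu$ fixed products, each multiplied by one linear form in the remaining set. \qed
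\end{proof}

The second says that computing independent products together saves little.
Step~1 is the argument of \citet{schonhage1981}, and Step~2 makes it uniform in the shape of the product.

\begin{lemma}\label{lem:direct}
For every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$ and the field, such that for all positive integers $m,p,q,r$,
\[
m\,\phi(p,q,r)\le C\max\{p,q,r\}^{\varepsilon}\,\rk(m\odot\langle p,q,r\rangle).
\]
\end{lemma}
\begin{proof}
Define $g(p,q,r)=\limsup_{i\to\infty}\phi(p^i,q^i,r^i)^{1/i}$, and let $\rho$ be the rank in the statement.

\emph{Step 1. Show that $g(p,q,r)\le2\rho/m$.}
Put $d=\lceil\rho/m\rceil$, so that $\max\{pq,qr,rp\}\le d\le2\rho/m$.
Apply a rank decomposition to block matrices.
It reduces $m$ products of shape $(p^i,q^i,r^i)$ to at most $d$ groups of $m$ products of shape $(p^{i-1},q^{i-1},r^{i-1})$.
This takes $O(d^i)$ linear operations, with a constant that does not depend on $i$.
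The recursion costs $O(i\,d^i)$ in total, and so $g(p,q,r)\le d$.

\emph{Step 2. Compare $\phi$ with $g$.}
Let $H=\max\{p,q,r\}$. The case $H=1$ is trivial, so assume $H\ge2$.
Fix an integer $J\ge4/\varepsilon$, and put $j=\lceil(\log_2H)/J\rceil$.
Choose integers $\alpha,\beta,\gamma\in\{0,\ldots,J\}$ with
\[
p\le2^{j\alpha}\le2^jp,\qquad q\le2^{j\beta}\le2^jq,\qquad r\le2^{j\gamma}\le2^jr.
\]
Let $g_0=g(2^\alpha,2^\beta,2^\gamma)$.
There are only finitely many triples $(\alpha,\beta,\gamma)$, so one constant $C_0$ satisfies $\phi(2^{i\alpha},2^{i\beta},2^{i\gamma})\le C_0(2g_0)^i$ for all of them and all $i\ge1$.
In particular, $\phi(p,q,r)\le C_0\,2^jg_0^j$.
Rounding $i$ up to a multiple of $j$ in the definition of $g_0$, and then using \eqref{eq:block}, gives
\[
g_0^j\le g(2^{j\alpha},2^{j\beta},2^{j\gamma})\le2^{3j}g(p,q,r).
\]
Hence $\phi(p,q,r)\le C_0\,2^{4j}g(p,q,r)\le16\,C_0H^\varepsilon g(p,q,r)$, and Step~1 completes the proof. \qed
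\end{proof}

Every kernel of Algorithm~\ref{alg:fan} applies an $a\times b$ matrix to $x$ vectors, where $x$ is the load of its site.
That matrix is an operand, or one of the factors $L,R$ of a thin site.
All three numbers are at most $K$.
Call the kernel \emph{large} if $x\ge4$ and $a,b\ge2$.
The \emph{class} of a large kernel is the triple $(x_0,a_0,b_0)$ obtained by rounding $x,a,b$ down to powers of two.
By Lemma~\ref{lem:load}(b), different sites with kernels in the same class are edge-disjoint.

The next lemma is the main step.
It shows that $E$ contains many kernels of one class as \emph{independent} products, although the algorithm feeds the result of one into another.
Some nodes at each kernel are reserved for that kernel alone, and the remaining nodes carry return paths for all the kernels.

\begin{lemma}\label{lem:embed}
Consider $m\ge1$ large kernels of class $(x_0,a_0,b_0)$ that belong to different sites, no two of which share a terminal.
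Put $y=x_0/4$, $a'=a_0/2$ and $b'=b_0/2$.
Then
\begin{enumerate}
\item[(a)] $\rk(m\odot\langle y,a',b'\rangle)\le12\,S(E)$;
\item[(b)] $\phi(p,q,r)=O(S(E))$ for every permutation $(p,q,r)$ of $(y,a',b')$, with an absolute constant.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X_1,\ldots,X_m$ be the sites.

\emph{Step 1. Turn the factors into operands.}
Suppose that $X_i$ is thin.
By Lemma~\ref{lem:paths}(a), it is crossed by $w(X_i)$ paths with disjoint interiors.
These interiors are non-empty, since $w(X_i)<\infty$.
Keep as indeterminates all arcs from nodes over $s_{X_i}$ to the first interior nodes of the paths, and all arcs from their last interior nodes to nodes over $t_{X_i}$.
Set the arcs between consecutive interior nodes of each path to $1$, and all other arcs of $X_i$ to $0$.
This turns $X_i$ into a product $L_iR_i$ of two distinct dense operands with inner dimension $w(X_i)$.

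The sites are edge-disjoint, so we can do this for all thin $X_i$ at once.
The resulting expression $\tilde E$ satisfies $S(\tilde E)\le S(E)$.
Each $X_i$ keeps its width, and hence each $X_i$ also keeps its context width.
The $i$th kernel now corresponds to an edge $(u_i,v_i)$ of $\tilde E$, namely $X_i$, $L_i$ or $R_i$.
These $m$ edges have no common vertices.

\emph{Step 2. Find return paths that avoid the reserved nodes.}
Declare $a'$ nodes over each $u_i$ and $b'$ nodes over each $v_i$ to be \emph{private}, and all other nodes \emph{public}.
At least half of the nodes over every vertex are public.
Widths and context widths are formed from the dimensions by sums and minima, so deleting the private nodes at most halves them.
By Lemma~\ref{lem:load}(a), the context width of $X_i$ is then still at least $x_0/4=y$.
Lemma~\ref{lem:paths}(b) gives $y$ disjoint return paths for $X_i$ that use only public nodes.

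Remove from these paths the end nodes that lie over $u_i$ or $v_i$.
Every path remains non-empty.
Indeed, a thin site causes only one node to be removed, and the return paths of an operand have at least three nodes because no operand joins $s$ to $t$.
We obtain disjoint public paths $\pi_{i1},\ldots,\pi_{iy}$, where $\pi_{ij}$ leads from a node $\beta_{ij}$ to a node $\alpha_{ij}$.
In the closed blow-up, $\alpha_{ij}$ has an arc to every node over $u_i$, and every node over $v_i$ has an arc to $\beta_{ij}$.
Closing $\pi_{ij}$ through $u_i$ and $v_i$ gives a cycle with exactly one arc of $\Lambda$.

\emph{Step 3. Extract the products.}
The polynomial $f=\tr(\Lambda\tilde E)$ is the sum of all cycles in the closed blow-up that have exactly one arc of $\Lambda$.
Since $k_sk_t\le S(E)$, it has a circuit of size at most $3S(E)$ with at most $2S(E)$ multiplications.
For each $i$, keep the following arcs as indeterminates:
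\begin{itemize}
\item the $y\times a'$ matrix $A_i$ of arcs from the nodes $\alpha_{ij}$ to the private nodes over $u_i$;
\item the $a'\times b'$ matrix $B_i$ of arcs from the private nodes over $u_i$ to those over $v_i$;
\item the $b'\times y$ matrix $C_i$ of arcs from the private nodes over $v_i$ to the nodes $\beta_{ij}$.
\end{itemize}
These sets of arcs are pairwise disjoint.
Set every other arc at a private node to $0$, and give the arcs between public nodes constant values $\theta$.

A cycle of non-zero weight that enters a private node must use an arc of some $A_i$, then an arc of $B_i$, and then an arc of $C_i$, with the same $i$.
Consequently, the component of $f$ of degree one in each of the three families $(A_i)$, $(B_i)$ and $(C_i)$ is
\begin{equation}\label{eq:tri}
\sum_{i=1}^m\tr\bigl(A_iB_iC_i\,\Gamma_i(\theta)\bigr).
\end{equation}
Here entry $(j,l)$ of the $y\times y$ matrix $\Gamma_i(\theta)$ is the total weight of those public paths from $\beta_{ij}$ to $\alpha_{il}$ that close up through $u_i,v_i$ to a cycle with one arc of $\Lambda$.

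If $\theta$ is $1$ on the arcs of $\pi_{i1},\ldots,\pi_{iy}$ and $0$ elsewhere, then $\Gamma_i(\theta)=I$.
Thus $\det\Gamma_i$ is a non-zero polynomial in $\theta$.
The field is infinite, so some $\theta$ makes all $\Gamma_i(\theta)$ invertible.
The change of variables $C_i\mapsto C_i\Gamma_i(\theta)^{-1}$ then turns \eqref{eq:tri} into $m\odot\langle y,a',b'\rangle$.
Lemma~\ref{lem:trilinear} gives (a).

\emph{Step 4. Treat a single kernel.}
Run the construction for the first kernel alone, with $\theta$ equal to $1$ on its paths and $0$ elsewhere.
The public arcs of non-zero weight contain no cycle, so $f$ becomes exactly $\tr(A_1B_1C_1)$.
Its partial derivatives are the entries of $A_1B_1$, $B_1C_1$ and $C_1A_1$.
Lemma~\ref{lem:bs} gives (b) for the three cyclic permutations, and transposition gives the other three. \qed
\end{proof}

It remains to account for the kernels that are not large and to sum over the classes.

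\begin{theorem}\label{thm:general}
Let $E$ be an expression of sums and products of $n$ distinct dense matrices over an infinite field, with largest dimension $K$ and largest degree $\Delta$.
Let $S(E)$ be the smallest size of a division-free circuit for $E$.
For every $\varepsilon>0$, the cost of Algorithm~\ref{alg:fan} with optimal kernels satisfies
\[
S(E)\le T^*\le\min\{C\,n,\ C_\varepsilon\,\Delta K^\varepsilon\}\cdot S(E),
\]
where $C$ is absolute and $C_\varepsilon$ depends only on $\varepsilon$ and the field.
\end{theorem}
\begin{proof}
The first inequality holds because the algorithm is a circuit.
By \eqref{eq:adds} and $\phi(p,q,r)\ge pr$, the cost $T^*$ is at most $N$ plus twice the cost of the kernels.
By \eqref{eq:N}, it suffices to bound the latter.

\emph{Step 1. The kernels that are not large cost $O(\Delta S(E))$.}
We bound their cost by that of classical products.
Both terminals of a site $X$ have dimension at least $c(X)\ge x(X)/2$.
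An operand whose kernel is not large therefore has load at most $3$, and all such kernels together cost $O(N)$.
A thin site of width at least $2$ has load at least $4$, so both its kernels are large.

There remain the thin sites of width $1$.
Such a site $X$, with terminals $u=s_X$ and $v=t_X$, costs $O(x(X)(k_u+k_v))$.
Its $c(X)$ disjoint return paths have different penultimate nodes, and each of these has an arc to every node over $u$.
Hence $x(X)k_u\le2c(X)k_u$ is at most twice the number of arcs of the closed blow-up that enter nodes over $u$.
Likewise, $x(X)k_v$ is at most twice the number of arcs that leave nodes over $v$.

A site inside $X$ has load $1$ and cannot be thin.
The thin sites of width $1$ are thus edge-disjoint, and each vertex is a terminal of at most $\Delta$ of them.
The closed blow-up has at most $N$ arcs, so these sites cost $O(\Delta N)=O(\Delta S(E))$ in total.

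\emph{Step 2. The large kernels cost $O(nS(E))$.}
In the notation of Lemma~\ref{lem:embed}, a large kernel has $x<8y$, $a<4a'$ and $b<4b'$.
By \eqref{eq:block}, it costs $O(\phi(p,q,r))$ for a permutation $(p,q,r)$ of $(y,a',b')$.
This is $O(S(E))$ by Lemma~\ref{lem:embed}(b).
There are at most $3n$ kernels.
Since $\Delta\le n$, Steps~1 and~2 give the first bound.

\emph{Step 3. The large kernels cost $O(\Delta K^\varepsilon S(E))$.}
Consider a class with $m_0\ge1$ kernels.
They belong to at least $m_0/2$ edge-disjoint sites, each of which shares a terminal with at most $2(\Delta-1)$ of the others.
A greedy choice gives $m\ge m_0/(4\Delta)$ sites without shared terminals.
Apply Lemma~\ref{lem:embed}(a) to one kernel of the class from each of them, and then Lemma~\ref{lem:direct} with $\varepsilon/2$.
For every permutation $(p,q,r)$ of $(y,a',b')$, we obtain
\[
m\,\phi(p,q,r)=O\bigl(K^{\varepsilon/2}S(E)\bigr).
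\]
As in Step~2, the whole class therefore costs $O(\Delta K^{\varepsilon/2}S(E))$.
The number of classes is at most $(1+\log_2K)^3=O(K^{\varepsilon/2})$.
Together with Step~1, this gives the second bound. \qed
\end{proof}

For chains, the theorem strengthens the role of the essential parenthesisations: they compete with all division-free algorithms, and the loss does not depend on the length.

\begin{corollary}\label{cor:chain}
Over an infinite field and for fixed $\varepsilon>0$, every chain $M_1\cdots M_n$ of distinct dense matrices with largest dimension $K$ has an essential parenthesisation whose cost with optimal kernels is $O(K^\varepsilon)$ times the smallest size of a division-free circuit for the chain.
The constant does not depend on $n$.
In particular, a product of $n\ge2$ matrices of size $K\times K$ requires $\Omega(n\,\phi(K,K,K)/K^\varepsilon)$ operations.
\end{corollary}
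\begin{proof}
If the whole chain is not thin, then none of its subexpressions is thin, and Algorithm~\ref{alg:fan} multiplies from one end to the other.
Otherwise, $\Factor$ multiplies outwards from a smallest interior dimension.
It meets no further thin site, and the two partial products are then multiplied together.
Apart from products with identities, both cases follow an essential parenthesisation.
Apply Theorem~\ref{thm:general} with $\Delta=2$. \qed
\end{proof}

\section{Conclusions}\label{sec:conclusions}

Fanning out from a bottleneck remains nearly optimal when sums are added to matrix chains, provided that the operands are distinct and dense.
A list of evaluation orders with bounded penalty can then be exponentially long, but a program of linear size is within a factor of $16$ of every monotone circuit in the number of multiplications.
With optimal kernels and over an infinite field, the same program is within a factor $O(\min\{n,\Delta K^\varepsilon\})$ of every division-free circuit.
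For a fixed expression, it thus has a bounded penalty against all such circuits, whatever dimensions arrive at run time.

We do not know whether the constant $16$ is tight.
Some dependence on $\Delta$ is unavoidable in Theorem~\ref{thm:general} for the algorithm as stated.
On a sum of $K$ outer products of vectors of length $K$, bracketed from the left, it spends $\Omega(K^3)$ operations, whereas one fast matrix product suffices.
Whether batching kernels can remove this dependence for all expressions is open.
Inverses, repeated operands, and structured operands such as diagonal matrices are not covered by our lower bounds, and are the natural next targets for a compiler with guarantees.

\end{document}
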